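# Strong convergence for bilevel variational inequalities with pseudomonotone multivalued operators at both levels

Claude

*Autonomous unpublished manuscript*

**Abstract** We study bilevel variational inequalities in a real Hilbert space. Both operators are multivalued, pseudomonotone and upper hemicontinuous on the whole space, with nonempty convex weakly compact values. We give a nested-loop projection algorithm that uses only the directions of arbitrarily selected values and needs no constants of the problem. If the solution set is nonempty and bounded, and the upper-level operator has what we call the segment property on it, then the iterates converge strongly to a solution. Strongly monotone operators have this property, and so do some operators for which the solution is not unique. In dimension at least three the property is also necessary: if it fails at some segment, then no first-order method, even a randomized one, converges strongly to a solution for all smooth convex lower-level problems with compact solution sets. No rate of convergence is claimed.

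**Keywords** Bilevel variational inequality · Pseudomonotone multivalued operator · Strong convergence · Necessary and sufficient condition

**Mathematics Subject Classification (2010)** 47H05 · 47J20 · 47J25 · 90C25

## 1 Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. For $G:H\to2^H$ and $D\subset H$, write
$$VI(D,G)=\{x\in D:\ \exists\,w\in G(x)\text{ such that }\langle w,z-x\rangle\ge0,\ \forall z\in D\}.$$
Given $A,F:H\to2^H$, we consider the bilevel multivalued variational inequality problem (BMVIP)
$$\text{find } x^*\in\Omega:=VI(S,F),\qquad\text{where } S:=VI(C,A).\tag{1.1}$$

Strongly convergent methods for (1.1) usually follow the hybrid steepest descent scheme of Yamada [2], in which $F$ is single-valued, strongly monotone and Lipschitz continuous. For single-valued $A$, see [3, 4], and see [5, 6] for methods that do not need the constants of $F$.

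Wang, Lei, Long and Jiang [1, Theorem 3.1] proved strong convergence of an adaptive inertial method for such $F$ and a multivalued pseudomonotone $A$. As in [7], they assume that $A$ is Lipschitz continuous in the Hausdorff distance and satisfies a weak sequential continuity condition. Their method also projects onto the values of $A$. The Lipschitz assumption excludes even the subdifferential of the norm.

Discontinuous multivalued operators have been treated in single-level problems. Konnov's combined relaxation methods [8] handle them in finite dimension. Díaz Millán [9] obtains strong convergence for maximal monotone operators in Hilbert space, given an oracle that approximately maximizes the Minty gap.

Upper-level operators that are not strongly monotone have been studied mainly when both levels are monotone. Complexity estimates are given in [10, 11]. Boţ, Chenchene and Hulett [12] prove weak convergence under an Attouch–Czarnecki type condition on the lower level. Balhag, Mazgouri, Riahi and Théra [13] obtain strong convergence of a proximal method when the upper level is of class $(S)_+$. On the negative side, Zhang, Chen, Xu and Zhang [14] show that zero-respecting methods cannot approximate the optimal value of a convex bilevel problem within a prescribed number of steps. Their instance depends on that number, so their result leaves asymptotic convergence open.

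This raises two questions. Can (1.1) be solved in norm when both operators are merely pseudomonotone and upper hemicontinuous? What exactly must be required of $F$?

We answer both for operators with nonempty convex weakly compact values and problems with a nonempty bounded solution set. Theorem 3.1 gives strong convergence whenever $F$ has the segment property (Definition 2.2) on $\Omega$. It covers every problem covered by [1, Theorem 3.1], and it needs no Lipschitz continuity, weak continuity, boundedness on bounded sets, error bound or strong monotonicity. Theorem 3.2 shows that, if $\dim H\ge3$, the segment property on $H$ is necessary for any first-order method to converge for all smooth convex lower levels. The price is a different algorithm, with nested loops and no inertial term.

Several tools are borrowed. The projection of an anchor onto two half-spaces is due to Haugazeau [15]; see [16, 17]. Building a cut from an inner run of short steps follows the idea of [8]. The necessity proof uses a resisting oracle [18], smoothed as in [19].

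Section 2 collects definitions and standard facts. Section 3 presents the algorithm and the two theorems. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence, $B[x,r]$ for a closed ball, and $P_D$ for the projection onto a nonempty closed convex set $D$. Segments $[x,y]$ may be single points. Put $\hat u=u/\|u\|$ for $u\ne0$, $\hat0=0$, and $\hat G(x)=\{\hat u:u\in G(x)\}$. Note that $VI(H,G)$ is the set of zeros of $G$.

**Definition 2.1** A mapping $G:H\to2^H$ is called

(i) *pseudomonotone* if $\langle v,x-y\rangle\ge0$ implies $\langle u,x-y\rangle\ge0$ for all $x,y\in H$, $u\in G(x)$, $v\in G(y)$;

(ii) *upper hemicontinuous* if, for all $x,h,e\in H$,
$$\limsup_{\tau\downarrow0}\ \sup_{w\in G(x+\tau h)}\langle w,e\rangle\le\sup_{w\in G(x)}\langle w,e\rangle;$$

(iii) *admissible* if it satisfies (i) and (ii) and has nonempty convex weakly compact values;

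(iv) *of class $(S)_+$* if $p_k\rightharpoonup x$, $v_k\in G(p_k)$ and $\limsup_k\langle v_k,p_k-x\rangle\le0$ imply $p_k\to x$.

By contraposition, a pseudomonotone mapping also satisfies
$$\langle v,x-y\rangle>0\ \Longrightarrow\ \langle u,x-y\rangle>0,\qquad u\in G(x),\ v\in G(y).\tag{2.1}$$

**Definition 2.2** A point $p$ *precedes* a set $D$, written $p\prec D$, if there is $v\in F(p)$ such that $\langle v,z-p\rangle>0$ for all $z\in D$.

The mapping $F$ has the *segment property* on a convex set $E$ if the following holds for every segment $\Sigma\subset E$: each bounded sequence $\{p_k\}\subset H$ with $p_k\prec\Sigma$ for all $k$, and with all its weak cluster points in $\Sigma$, converges strongly.

**Lemma 2.1** [16] *Let $D$ be nonempty, closed and convex. For $x\in H$ and $z\in D$, we have $\langle x-P_Dx,z-P_Dx\rangle\le0$ and $\|P_Dx-z\|^2\le\|x-z\|^2-\|x-P_Dx\|^2$.*

**Lemma 2.2** (KKM lemma [20]) *Let $y_1,\dots,y_L\in H$, and let $E_1,\dots,E_L$ be closed sets with $\operatorname{conv}\{y_i:i\in I\}\subset\bigcup_{i\in I}E_i$ for every nonempty $I\subset\{1,\dots,L\}$. Then some point of $\operatorname{conv}\{y_1,\dots,y_L\}$ lies in every $E_i$.*

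The next facts are standard; see [21] for (i) and (ii).

**Lemma 2.3** *Let $G$ be admissible, $D$ nonempty, closed and convex, and $B$ a closed ball.*

*(i) A point $x\in D$ lies in $VI(D,G)$ if and only if $\langle w,x-z\rangle\le0$ for all $z\in D$ and $w\in G(z)$. In particular, $VI(D,G)$ is closed and convex.*

*(ii) If $D$ is bounded, then $VI(D,G)\neq\emptyset$.*

*(iii) We have $VI(D\cap B,G)\cap\operatorname{int}B\subset VI(D,G)$. If $VI(D,G)$ meets $\operatorname{int}B$, then $VI(D\cap B,G)=VI(D,G)\cap B$.*

*Proof* (i) Necessity follows from pseudomonotonicity. Conversely, test the condition at $x+\tau(z-x)$ and let $\tau\downarrow0$. This gives $\max_{w\in G(x)}\langle w,z-x\rangle\ge0$ for each $z\in D$. By the minimax theorem [22], one $w\in G(x)$ works for all $z$.

(ii) The sets $\{x\in D:\langle w,x-z\rangle\le0\}$, with $z\in D$ and $w\in G(z)$, are weakly compact. They have the finite intersection property by Lemma 3.2 below, applied to constant sequences; the proof of that lemma uses only part (i) of this one. Now apply (i).

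(iii) The first assertion follows by scaling $z-x$. For the second, let $p\in VI(D,G)\cap\operatorname{int}B$ and $x\in VI(D\cap B,G)$. By convexity, $(x,p]\subset VI(D\cap B,G)\cap\operatorname{int}B\subset VI(D,G)$. Since $VI(D,G)$ is closed, it contains $x$. The reverse inclusion is clear. □

## 3 Main results

We use the following assumptions.

**Assumption 3.1** *The mappings $A$ and $F$ are admissible.*

**Assumption 3.2** *(i) The set $\Omega$ is nonempty and bounded, or it contains a zero of $F$.*

*(ii) The mapping $F$ has the segment property on $\Omega$.*

One procedure serves both levels. Its data are a mapping $G$, a rule $\Pi$ that assigns a point $\Pi(x)$ to each $x\in H$, an anchor $b\in H$, a radius $\rho\in(0,\infty]$ and an integer $N\ge1$. The rule may return different points on different calls.

**Procedure 3.1** $\mathrm{Cut}(G,\Pi,b,\rho,N)$. *Set $s=N^{-2}$ and $c=b$.*

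***Step 1.*** *Compute $y_0=\Pi(c)$. For $j=0,\dots,N-1$, take any $g_j\in\hat G(y_j)$ and compute $y_{j+1}=\Pi(y_j-sg_j)$. Put*
$$\sigma=\|c-y_N\|^2+\tfrac12\|c-y_0\|^2+\tfrac12\sum_{j=0}^{N-1}\|y_j-sg_j-y_{j+1}\|^2.$$

***Step 2.*** *If $\sigma\le4Ns^2$, return $c$.*

***Step 3.*** *Form*
$$T=\{z:\sigma+2\langle c-y_N,z-c\rangle\le2Ns^2\},\qquad W=\{z:\langle b-c,z-c\rangle\le0\}.$$
*If $T\cap W=\emptyset$ or $\operatorname{dist}(b,T\cap W)>\rho$, stop and report failure. Otherwise replace $c$ by $P_{T\cap W}(b)$ and go to Step 1.*

We call one execution of Step 1 a *pass*, $c$ its *center*, and the pairs $(y_j,g_j)$ its *samples*.

Fix $a\in C$ and put $B_R=B[a,R]$. For positive integers $n,R,m$, define:

- $Q_{R,m}(x)$, the point returned by $\mathrm{Cut}(A,P_{B_R}P_C,x,\infty,m)$;
- $\Pi_{n,R,m}(x)$, the projection of $x$ onto the ball $B[Q_{R,m}(x),1/n]$;
- $x_{n,R}$, the first point returned when $\mathrm{Cut}(F,\Pi_{n,R,m},a,R+1,n^4)$ is run for $m=n,n+1,\dots$.

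**Algorithm 3.1** *Set $R_0=1$ and $n=1$.*

***Step 1.*** *If $\|x_{n,R_{n-1}}-a\|\le R_{n-1}-1$, set $R_n=R_{n-1}$ and go to Step 3.*

***Step 2 (reset).*** *Let $R_n$ be the least $R\in\{1,\dots,n\}$ with $\|x_{n,R}-a\|\le R-2$. If there is none, let $R_n=n$.*

***Step 3.*** *Set $x_n=x_{n,R_n}$, increase $n$ by one and go to Step 1.*

**Remark 3.1** Each innermost step uses one projection onto $C$ and one arbitrary element of a value of $A$. All other projections are onto a ball or onto the intersection of two half-spaces, and these have explicit formulas [16]. The step sizes are prescribed, and only a fixed number of vectors is stored. In the analysis, the points $x_{n,R}$ that the algorithm does not need are regarded as computed with arbitrary selections.

The first lemma replaces weak continuity. Its use of the uniform boundedness principle is in the spirit of the proof that monotone operators are locally bounded [23].

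**Lemma 3.1** *Let $G$ be admissible, $D$ closed and convex, and $x_k\rightharpoonup x\in D$. Suppose that for each $z\in D$ there are $y_k\in H$ and $g_k\in\hat G(y_k)$ with*
$$\|y_k-x_k\|\to0,\qquad\limsup_k\langle g_k,y_k-z\rangle\le0.$$
*Then $x\in VI(D,G)$.*

*Proof* Suppose not. By Lemma 2.3(i), there are $z_0\in D$ and $w_0\in G(z_0)$ with $\langle w_0,x-z_0\rangle>0$. Put $z=(x+z_0)/2$. By (2.1) and weak compactness, $\min_{w\in G(z)}\langle w,x-z\rangle>0$. Let $y_k,g_k$ correspond to this $z$, and put $c_k=\langle g_k,y_k-z\rangle$.

Fix $h\in H$. Apply upper hemicontinuity with $e=z-x$ and with $e=h$. It gives $\tau>0$ and $w\in G(z+\tau h)$ such that $\langle w,x-z-\tau h\rangle>0$. Since $y_k\rightharpoonup x$, we have $\langle w,y_k-z-\tau h\rangle>0$ for large $k$. Hence (2.1) gives
$$\tau\langle g_k,h\rangle<c_k\quad\text{for all large }k.$$

The case $h=0$ shows that $c_k>0$ and $\|g_k\|=1$ for large $k$. Applying the inequality to $\pm h$ shows that $\{g_k/c_k\}$ is weakly bounded, and hence bounded. Thus $\liminf_kc_k>0$, a contradiction. □

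The second lemma shows that finitely many cuts remain compatible after passing to weak limits.

**Lemma 3.2** *Let $G$ be admissible. For $i=1,\dots,L$, let $y_i^m\rightharpoonup\bar y_i$ as $m\to\infty$, and let $g_i^m\in\hat G(y_i^m)$. Then there is $z\in\operatorname{conv}\{\bar y_1,\dots,\bar y_L\}$ such that, along a subsequence, $\lim_m\langle g_i^m,z-y_i^m\rangle\le0$ for all $i$.*

*Proof* Pass to a subsequence along which every $g_i^m$ converges weakly and every $\langle g_i^m,y_i^m\rangle$ converges. Then $\ell_i(z)=\lim_m\langle g_i^m,z-y_i^m\rangle$ is a continuous affine function. We verify the hypothesis of Lemma 2.2 for $E_i=\{\ell_i\le0\}$.

Suppose that $z\in\operatorname{conv}\{\bar y_i:i\in I\}$ and $\ell_i(z)>r>0$ for all $i\in I$. Let $x\in B[z,r]$ and $w\in G(x)$. For $i\in I$ and large $m$, we have $\langle g_i^m,x-y_i^m\rangle>0$, so $\langle w,x-y_i^m\rangle>0$. Taking limits and then a convex combination gives $\langle w,x-z\rangle\ge0$.

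By Lemma 2.3(i), $z\in VI(B[z,r],G)$, which means that $0\in G(z)$. Pseudomonotonicity now gives $\langle g_i^m,y_i^m-z\rangle\ge0$. Hence $\ell_i(z)\le0$, a contradiction. □

**Lemma 3.3** *In Procedure 3.1, suppose that every call of $\Pi$ terminates and that, for some set $D$,*
$$\|\Pi(x)-z\|^2\le\|x-z\|^2-\tfrac12\|x-\Pi(x)\|^2,\qquad x\in H,\ z\in D.\tag{3.1}$$

*(i) If all centers lie in $B[b,r]$, there are at most $1+4N^3r^2$ passes.*

*(ii) Let $z\in D$ satisfy $\langle g,z-y\rangle\le s/2$ for all samples $(y,g)$ of the run. Then every center satisfies $\langle b-c,z-c\rangle\le0$, and hence $\|c-b\|\le\|z-b\|$. If also $\|z-b\|\le\rho$, the run does not fail.*

*(iii) If $c$ is returned, the samples of the last pass satisfy $\|y_j-c\|\le5/N$ and*
$$\ell(z):=\frac1N\sum_{j=0}^{N-1}\langle g_j,z-y_j\rangle\ge-\frac{2\|z-c\|+1}{\sqrt N},\qquad z\in D.\tag{3.2}$$

*Proof* Put $r_j=y_j-sg_j-y_{j+1}$. For $z\in D$, (3.1) gives $\|y_0-z\|^2\le\|c-z\|^2-\frac12\|c-y_0\|^2$ and
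$$\|y_{j+1}-z\|^2\le\|y_j-z\|^2+2s\langle g_j,z-y_j\rangle+s^2-\tfrac12\|r_j\|^2.$$
Sum these inequalities and use $\|y_N-z\|^2-\|c-z\|^2=\|c-y_N\|^2+2\langle c-y_N,z-c\rangle$. In every pass we obtain
$$\sigma+2\langle c-y_N,z-c\rangle\le Ns^2+2s\sum_{j=0}^{N-1}\langle g_j,z-y_j\rangle,\qquad z\in D.\tag{3.3}$$

(i) Let $c^+$ be the center that follows $c$. Since $c^+\in T$ and $\sigma>4Ns^2$, we have $\sigma/2<2\sqrt\sigma\,\|c^+-c\|$. Thus $\|c^+-c\|^2>1/(4N^3)$. Since $c^+\in W$,
$$\|c^+-b\|^2\ge\|c-b\|^2+\|c^+-c\|^2>\|c-b\|^2+\frac1{4N^3}.$$
The bound follows.

(ii) By (3.3), $z\in T$ in every pass. In the first pass $W=H$. If $z\in T\cap W$, then Lemma 2.1 shows that $z$ belongs to the next set $W$. The assertions follow by induction.

(iii) Here $\sigma\le4Ns^2$. By the Cauchy–Schwarz inequality,
$$\|y_j-c\|\le\|y_0-c\|+\sum_i\|r_i\|+Ns\le\sqrt{2(N+1)\sigma}+Ns\le5Ns=5/N.$$
Divide (3.3) by $2Ns$ and use $\|c-y_N\|\le2\sqrt N s$ to get (3.2). □

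From now on Assumption 3.1 is in force. Put
$$C_R=C\cap B_R,\qquad S_R=VI(C_R,A),\qquad\Omega_R=VI(S_R,F),\qquad D_{n,R}=S_R+B[0,1/n].$$
By Lemma 2.3, these sets are nonempty, convex and weakly compact. Applying Lemma 2.3(iii), first to $A$ and then to $F$, gives
$$\Omega_R\cap\operatorname{int}B_R\subset\Omega,\qquad\text{and}\qquad\Omega_R=\Omega\cap B_R\ \text{ if }\ \Omega\cap\operatorname{int}B_R\ne\emptyset.\tag{3.4}$$

**Lemma 3.4** *The point $q=Q_{R,m}(x)$ is obtained in finitely many steps. It satisfies $\operatorname{dist}(q,C_R)\le5/m$ and*
$$\langle x-q,z-q\rangle\le0,\qquad z\in S_R.\tag{3.5}$$
*If $R$ is fixed, $\{u_k\}$ is bounded and $m_k\to\infty$, then $\{Q_{R,m_k}(u_k)\}$ is bounded and its weak cluster points lie in $S_R$.*

*Proof* Since $a\in C$, the map $P_{B_R}P_C$ takes values in $C_R$. By Lemma 2.1, applied twice, it satisfies (3.1) with $D=C_R$. By Lemma 2.3(i), every $z\in S_R$ satisfies $\langle g,z-y\rangle\le0$ for all samples. Lemma 3.3 therefore gives termination, (3.5), the distance estimate and $\|q-x\|\le\|z-x\|$.

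Consequently, the sequence in the last assertion is bounded and its weak cluster points lie in $C_R$. Given $z\in C_R$, choose in each last pass a sample with $\langle g_j,z-y_j\rangle\ge\ell(z)$. By Lemma 3.3(iii), Lemma 3.1 applies with $G=A$ and $D=C_R$. □

**Lemma 3.5** *The rule $\Pi_{n,R,m}$ satisfies (3.1) with $D=D_{n,R}$, and each point $x_{n,R}$ is obtained in finitely many steps.*

*Proof* Write $\Pi=\Pi_{n,R,m}$ and $q=Q_{R,m}(x)$. If $\|x-q\|\le1/n$, then $\Pi(x)=x$ and (3.1) is trivial. Otherwise $\Pi(x)=q+e/n$, where $e=(x-q)/\|x-q\|$. By (3.5), $\langle e,z-\Pi(x)\rangle\le0$ for all $z\in D_{n,R}$. Since $x-\Pi(x)$ is a positive multiple of $e$, (3.1) follows.

Fix $n$ and $R$, and suppose that the run fails for every $m\ge n$. All centers lie in $B_{R+1}$. By Lemma 3.3(i), the number of samples in a run is at most some $L$ independent of $m$. Repeating samples if necessary, list them as $(y_i^m,g_i^m)$, $i=1,\dots,L$.

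By (3.1) and $Ns\le1$, all arguments and values of $\Pi$ lie within distance $2R+2$ of any fixed point of $S_R$. Along a subsequence, $y_i^m\rightharpoonup\bar y_i$ for all $i$. Each $y_i^m$ is within $1/n$ of a value of $Q_{R,m}$ at an argument bounded independently of $m$. Hence Lemma 3.4 gives $\bar y_i\in D_{n,R}$.

By Lemma 3.2, there are $z\in D_{n,R}$ and an index $m$ such that $\langle g_i^m,z-y_i^m\rangle\le s/2$ for all $i$. As $\|z-a\|\le R+1$, Lemma 3.3(ii) shows that this run does not fail, a contradiction. □

The next lemma explains the enlargement of $S_R$ by $1/n$. Away from the zeros of $F$, it forces the computed points to be close to points that precede all of $S_R$.

**Lemma 3.6** *Fix $R$, and suppose that $x_{n,R}\rightharpoonup\bar x$ along a subsequence. Then $\bar x\in\Omega_R$. If $0\notin F(\bar x)$, then for all large $n$ in the subsequence there are points $p_n$ with*
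$$p_n\prec S_R,\qquad\|p_n-x_{n,R}\|\to0.$$

*Proof* All limits are taken along the subsequence. Write $c_n=x_{n,R}$ and $\delta_n=5/n^4$. Let $\ell_n$ be the function (3.2) of the last pass, and let $\bar g_n$ be its gradient. The sample points of that pass lie in $B[c_n,\delta_n]$, and
$$|\ell_n|\le2\delta_n\ \text{ on }B[c_n,\delta_n],\qquad\ell_n\ge-\frac{4R+5}{n^2}\ \text{ on }D_{n,R}.\tag{3.6}$$

The point $y_0$ of that pass is within $1/n$ of $Q_{R,m}(c_n)$, where $m\ge n$. Thus $\bar x\in S_R$ by Lemma 3.4. For each $z\in S_R$, choose a sample with $\langle g_j,z-y_j\rangle\ge\ell_n(z)$. Then (3.6) and Lemma 3.1 give $\bar x\in\Omega_R$.

Now let $0\notin F(\bar x)$. If $\bar g_n\to0$ along a further subsequence, then $\ell_n(z)=\ell_n(c_n)+\langle\bar g_n,z-c_n\rangle\to0$ for every $z\in H$. Lemma 3.1 with $D=H$ would give $0\in F(\bar x)$. Hence $\|\bar g_n\|\ge\gamma$ for some $\gamma>0$ and all large $n$.

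Let $z\in D_{2n,R}$. Moving $z$ a distance $1/(2n)$ in the direction $-\bar g_n$ gives a point of $D_{n,R}$. So, for large $n$,
$$\ell_n(z)\ge\frac{\gamma}{2n}-\frac{4R+5}{n^2}\ge\frac\gamma{4n},\qquad z\in D_{2n,R}.\tag{3.7}$$

The set $K_n=\operatorname{conv}(B[c_n,\delta_n]\cup D_{2n,R})$ is weakly compact. By Lemma 2.3(ii), there are $p_n\in K_n$ and $v_n\in F(p_n)$ with $\langle v_n,z-p_n\rangle\ge0$ for all $z\in K_n$. The sample points lie in $K_n$, so Lemma 2.3(i) gives $\ell_n(p_n)\le0$.

Write $p_n=(1-\lambda_n)y+\lambda_nz$ with $y\in B[c_n,\delta_n]$, $z\in D_{2n,R}$ and $\lambda_n\in[0,1]$. By (3.6) and (3.7), $\lambda_n\le8n\delta_n/\gamma\to0$. Hence $\|p_n-c_n\|\to0$.

Finally, $D_{2n,R}\subset K_n$ gives
$$\langle v_n,z-p_n\rangle\ge\frac{\|v_n\|}{2n},\qquad z\in S_R.$$
The zero set of $F$ is closed and convex, and $p_n\rightharpoonup\bar x$, which is not a zero. Thus $v_n\ne0$ for large $n$, and $p_n\prec S_R$. □

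We can now prove the main theorem.

**Theorem 3.1** *Under Assumptions 3.1 and 3.2, every sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to a solution of BMVIP (1.1).*

*Proof* We first show that, for each fixed $R$, one of the following holds:

- (a) $\liminf_n\|x_{n,R}-a\|\ge R$;
- (b) $\{x_{n,R}\}_n$ converges strongly to a point of $\Omega$.

If $\Omega\cap\operatorname{int}B_R=\emptyset$, then by Lemma 3.6 and (3.4) no weak cluster point lies in $\operatorname{int}B_R$. So (a) holds. Otherwise $\Omega_R\subset\Omega$. Let $Z$ be the closed convex set of zeros of $F$ in $S_R$, and note that $Z\subset\Omega_R$.

**Case 1** $Z\neq\emptyset$. By (2.1), no point precedes a set that contains a zero of $F$. Lemma 3.6 therefore shows that every weak cluster point lies in $Z$. Each $z\in Z$ satisfies $\langle g,z-y\rangle\le0$ for all samples of $F$. Hence Lemma 3.3(ii) gives
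$$\|x_{n,R}-a\|\le\operatorname{dist}(a,Z)\quad\text{for all }n.\tag{3.8}$$
It follows that $x_{n,R}\rightharpoonup P_Za$ and $\|x_{n,R}-a\|\to\|P_Za-a\|$. Thus $x_{n,R}\to P_Za\in\Omega$.

**Case 2** $Z=\emptyset$. Suppose that $\{x_{n,R}\}_n$ is not a Cauchy sequence. Then there are $\varepsilon>0$ and two subsequences whose corresponding terms are at least $\varepsilon$ apart. We may assume that they converge weakly to $x$ and $y$. By Lemma 3.6, $[x,y]\subset\Omega_R\subset\Omega$.

Interleave the two sequences of points $p_n$ supplied by that lemma. The resulting sequence is bounded, its terms precede $[x,y]$, and its weak cluster points lie in $[x,y]$. It is not a Cauchy sequence, which contradicts Assumption 3.2(ii). So $\{x_{n,R}\}_n$ converges, and its limit lies in $\Omega_R\subset\Omega$. This proves the alternative.

Next, there is $R^*$ such that
$$\|x_{n,R^*}-a\|\le R^*-2\quad\text{for all large }n.\tag{3.9}$$
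If $\Omega$ is nonempty and bounded, choose $R^*$ with $\Omega\subset B_{R^*-3}$ and use (b). If $\Omega$ contains a zero $z$ of $F$, choose $R^*\ge\|z-a\|+2$ and use (3.8).

Suppose that there are infinitely many resets. By (3.9), every sufficiently late reset selects some $R\le R^*$ that passes the test in Step 2. Some $R$ is selected in this way infinitely often. For this $R$, (a) is impossible, so $x_{n,R}$ converges to a point of $B_{R-2}$. Then $\|x_{n,R}-a\|\le R-1$ for all large $n$. A late reset to $R$ is therefore followed by no further reset, a contradiction.

Hence, for some $R$ and all large $n$, we have $R_n=R$ and $\|x_{n,R}-a\|\le R-1$. This excludes (a), and (b) completes the proof. □

For bounded $C$, a weaker conclusion holds without the segment property.

**Proposition 3.1** *Under Assumption 3.1, if $C$ is bounded, then $\{x_n\}$ is bounded and all its weak cluster points lie in $\Omega$.*

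*Proof* By Lemmas 3.3(iii) and 3.4, $\operatorname{dist}(x_{n,R},C)\le5/n^4+6/n$. So (3.9) holds whenever $C\subset B_{R^*-3}$. Consequently, $\{R_n\}$ is bounded and $\|x_n-a\|\le R_n-1$ for large $n$. Every weak cluster point is the limit of a subsequence with constant $R_n$. Apply Lemma 3.6 and (3.4). □

**Corollary 3.1** *Under Assumption 3.1, $\{x_n\}$ converges strongly to the unique solution of (1.1) in each of the following cases:*

*(i) $\Omega$ is a singleton, and either $F$ is of class $(S)_+$ or $\dim H<\infty$;*

*(ii) $S\ne\emptyset$ and $F$ is strongly monotone.*

*Proof* (i) Let $\Omega=\{p\}$. If $p_k\rightharpoonup p$ and $p_k\prec\{p\}$, then either hypothesis gives $p_k\to p$. So Theorem 3.1 applies.

(ii) Let $\beta>0$ be the modulus of strong monotonicity, and take $z\in S$ and $w\in F(z)$. For $r>\|w\|/\beta$, every $x\in VI(S\cap B[z,r],F)$ satisfies $\beta\|x-z\|^2\le\|w\|\|x-z\|$, and so lies in the interior of the ball. By Lemma 2.3, $\Omega\neq\emptyset$. Strong monotonicity gives uniqueness and the $(S)_+$ property, so (i) applies. □

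**Remark 3.2** We compare these results with [1].

- Assumption 3.1(iii) of [1] says that if $x_k\rightharpoonup x$ and $w_k\in A(x_k)$, then a subsequence of $\{w_k\}$ converges weakly to an element of $A(x)$. Constant sequences show that the values of $A$ are weakly compact, and sequences along rays give upper hemicontinuity. Thus every problem in [1, Theorem 3.1] falls under Corollary 3.1(ii).
- Corollary 3.1(ii) removes both Lipschitz assumptions, the weak continuity condition, the single-valuedness of $F$ and the projection onto the values of $A$. Theorem 3.1 also removes strong monotonicity and uniqueness of the solution.
- We do not claim that the inertial iteration of [1] converges under our assumptions. We also give no bound on the number of values of $m$ tried in computing $x_{n,R}$.

We turn to necessity. Let $\mathcal F$ be the class of convex functions $\varphi:H\to\mathbb R$ with $1$-Lipschitz gradient. We take $C=H$ and $A=\nabla\varphi$, so that $S=\operatorname{argmin}\varphi$.

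A *first-order method* produces, for $n=1,2,\dots$, a query $q_n\in H$ and an estimate $\xi_n\in H$. These are functions of a random seed and of the earlier answers $(\varphi(q_l),\nabla\varphi(q_l))$, $l<n$. The functions are arbitrary and may depend on all of $F$. We require only that, for each $\varphi\in\mathcal F$, the resulting $q_n$ and $\xi_n$ are strongly measurable random variables.

**Theorem 3.2** *Let $\dim H\ge3$ and let $F$ be admissible. The following are equivalent.*

*(i) $F$ has the segment property on $H$.*

*(ii) For every nonempty closed convex $C$ and every admissible $A$ such that $\Omega$ is nonempty and bounded, Algorithm 3.1 converges strongly to a point of $\Omega$.*

*(iii) There is a first-order method with the following property: for every $\varphi\in\mathcal F$ whose set of minimizers is a segment or a triangle, its estimates converge in probability, with respect to the norm, to an $\Omega$-valued random variable.*

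*Proof* Theorem 3.1 gives (i)⇒(ii). With a fixed selection of $F$, Algorithm 3.1 is a deterministic first-order method whose estimate is the latest iterate. It is well defined for every $\varphi\in\mathcal F$ by Lemmas 3.4 and 3.5. This gives (ii)⇒(iii).

Suppose that (i) fails, and fix any first-order method. There are a segment $\Sigma$ and a bounded sequence $\{p_j\}$ with $p_j\prec\Sigma$, whose weak cluster points lie in $\Sigma$ and which is not Cauchy. Choose $\varepsilon>0$ such that, for every $i$, there are arbitrarily large $j$ with $\|p_j-p_i\|\ge5\varepsilon$.

**Step 1. The candidate solution sets.** Put $T(u)=\operatorname{conv}(\Sigma\cup\{u\})$. Since $p_j\prec\Sigma$, Lemma 2.3(i) gives $VI(T(p_j),F)=\{p_j\}$. We claim that, for all $u$ near $p_j$,
$$VI(T(u),F)\subset B[p_j,\varepsilon].\tag{3.10}$$

Otherwise there are $u_k\to p_j$ and $z_k\in VI(T(u_k),F)$ with $\|z_k-p_j\|>\varepsilon$. Along a subsequence, $z_k\to\bar z\in T(p_j)$. Let $g_k\in\hat F(z_k)$ be the direction of a vector for which $z_k$ solves its inequality. Then $\langle g_k,z_k-z\rangle\le\|u_k-p_j\|$ for all $z\in T(p_j)$. Lemma 3.1 gives $\bar z=p_j$, a contradiction.

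Choose a nondegenerate segment $Y_j\subset B[p_j,1/j]$ on which (3.10) holds. Since $\dim H\ge3$, we can take it on a line skew to a fixed line containing $\Sigma$. Then the sets $T(u)\setminus\Sigma$, $u\in Y_j$, are pairwise disjoint.

For a segment $Y$ and an integer $J\ge1$, put
$$K(Y,J)=\overline{\operatorname{conv}}\Big(\Sigma\cup Y\cup\bigcup_{j\ge J}Y_j\Big).$$
For each $e\in H$, we have $\limsup_j\max_{z\in Y_j}\langle e,z\rangle\le\max_{z\in\Sigma}\langle e,z\rangle$. By separation,
$$\bigcap_JK(\Sigma,J)=\Sigma,\qquad K(Y,J)\downarrow T(u)\ \text{ as }Y\downarrow\{u\},\ J\uparrow\infty.\tag{3.11}$$

**Step 2. The lower-level function.** We construct decreasing sets $K_n$ and increasing convex functions $\psi_n$. Let
$$\varphi_n(x)=\min_{r\in H}\{\psi_n(r)+\tfrac12\|x-r\|^2\}$$
be the Moreau envelope of $\psi_n$. Recall from [16] that $\varphi_n\in\mathcal F$, that $\nabla\varphi_n=I-\operatorname{prox}_{\psi_n}$, and that $\varphi_n$ and $\psi_n$ have the same minimizers.

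Start with $\psi_0=0$ and $(i,Y,J)=(1,Y_1,1)$. At stage $n$, let $(q_n,\xi_n)$ be the $n$-th pair that the method produces on $\varphi_{n-1}$, and do the following.

1. If $\mathbb P(\|\xi_n-p_i\|\le2\varepsilon)\ge3/4$, make a *switch*: choose $j\ge J$ with $\|p_j-p_i\|\ge5\varepsilon$, and replace $(i,Y)$ by $(j,Y_j)$.

2. By disjointness, some $u\in Y$ satisfies $\mathbb P(q_n\in T(u)\setminus\Sigma)=0$. Replace $Y$ by a nondegenerate subsegment of length at most $1/n$ containing $u$, and increase $J$ strictly. By (3.11), this can be done so that $K_n:=K(Y,J)$ satisfies
$$\mathbb P(q_n\in K_n\setminus\Sigma)\le2^{-n-4}.$$

3. With $r_l=\operatorname{prox}_{\psi_l}(q_l)$, choose $\mu_n\in(0,1]$ so small that
$$\mathbb P\big(0<\psi_l(r_l)<\mu_n\operatorname{dist}(r_l,K_n)^2\text{ for some }l<n\big)\le2^{-n-4}.$$
Put $\psi_n=\max\{\psi_{n-1},\ \mu_n\operatorname{dist}(\cdot,K_n)^2\}$.

The function $\psi_\infty=\sup_n\psi_n$ is convex and lower semicontinuous, and $0\le\psi_\infty\le\operatorname{dist}(\cdot,\Sigma)^2$. Its envelope $\varphi_\infty\in\mathcal F$ has the set of minimizers $S=\bigcap_nK_n$.

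**Step 3. The run on $\varphi_\infty$.** Let $\mathcal E$ be the event that none of the exceptional events in items 2 and 3 occurs. Then $\mathbb P(\mathcal E)\ge7/8$. On $\mathcal E$,
$$\psi_m(r_l)=\psi_l(r_l),\qquad l\le m\le\infty.\tag{3.12}$$
If $\psi_l(r_l)>0$, this follows from item 3. If $\psi_l(r_l)=0$, then $r_l\in K_l$ and $0\le\psi_l\le\|\cdot-r_l\|^2$. Hence $\partial\psi_l(r_l)=\{0\}$ and $q_l=r_l$. By item 2, this point lies in $\Sigma$, where every $\psi_m$ vanishes.

Since $\psi_m\ge\psi_l$, (3.12) gives $r_l=\operatorname{prox}_{\psi_m}(q_l)$. So $\varphi_m$ and $\varphi_l$ have the same value and gradient at $q_l$. By induction on $n$, on $\mathcal E$ the first $n$ pairs produced on any $\varphi_m$ with $n-1\le m\le\infty$ are $(q_1,\xi_1),\dots,(q_n,\xi_n)$. In particular, the estimates $\xi_n^\infty$ produced on $\varphi_\infty$ equal $\xi_n$ on $\mathcal E$.

**Step 4. Failure of convergence.** If there are finitely many switches, then (3.11) gives $S=T(u)$ for some $u\in Y_i$, where $i$ is the final index. By (3.10), $\Omega\subset B[p_i,\varepsilon]$. For large $n$ the test in item 1 fails, so
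$$\mathbb P\big(\operatorname{dist}(\xi_n^\infty,\Omega)>\varepsilon\big)\ge\tfrac14-\tfrac18=\tfrac18.$$

If there are infinitely many switches, then $K_n\subset K(\Sigma,n)$ at each of them, so $S=\Sigma$. For consecutive switching times $n<n'$, item 1 gives
$$\mathbb P\big(\|\xi_n^\infty-\xi_{n'}^\infty\|\ge\varepsilon\big)\ge\tfrac34+\tfrac34-1-\tfrac18=\tfrac38.$$
Thus $\{\xi_n^\infty\}$ is not Cauchy in probability.

In both cases $S$ is a segment or a triangle, and the method does not converge to a solution. Hence (iii) fails. □

## 4 Examples

**Example 4.1** Let $A=\partial f+M$, where $f:H\to\mathbb R$ is convex and continuous and $M$ is a bounded linear monotone operator. Then $A$ is admissible. For $f=\|\cdot\|$, it is discontinuous at $0$ in the Hausdorff distance, so [1] does not apply. Corollary 3.1(ii) applies whenever $S\ne\emptyset$. With $F(x)=\{x-a\}$, it gives $x_n\to P_Sa$.

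**Example 4.2** Strict monotonicity cannot replace the segment property. Let $H=\ell^2$ and $F(x)=\{Lx\}$, where $L$ is compact, self-adjoint, positive and injective. Fix $x\ne0$ and an orthonormal sequence $\{e_n\}$. For small $\tau>0$,
$$\langle L(x+e_n-\tau Lx),\,e_n-\tau Lx\rangle\to-\tau\|Lx\|^2+\tau^2\langle L^2x,Lx\rangle<0.$$
Hence there are $\tau_k\to0$ and $n_k\to\infty$ such that $p_k=x+e_{n_k}-\tau_kLx$ precedes $\{x\}$. This sequence converges weakly to $x$, but not strongly. By Theorem 3.2, no first-order method converges strongly for this $F$ and all smooth convex lower levels with compact solution sets.

**Example 4.3** The segment property allows whole segments of solutions on which $F$ does not vanish. Let $\dim H\ge2$ and $\|d\|>1$, and put
$$f(x)=\|x\|-\langle d,x\rangle,\qquad\theta(x)=\sqrt{\max\{-f(x),0\}},\qquad F(x)=\partial f(x)+\theta(x)x.$$
This mapping is upper hemicontinuous and has nonempty convex weakly compact values. Put $\omega(x)=\frac12\|x\|^2$ and
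$$\Delta(x,y)=f(y)-f(x)+\theta(x)(\omega(y)-\omega(x)).$$
For $v\in F(x)$, convexity gives
$$\langle v,y-x\rangle\le\Delta(x,y)-\tfrac12\theta(x)\|y-x\|^2.\tag{4.1}$$
Moreover,
$$\Delta(x,y)\ge0\ \Longrightarrow\ \Delta(y,x)\le0.\tag{4.2}$$
This is clear if $f(y)\ge f(x)$ and $\omega(y)\ge\omega(x)$. In the other cases compatible with $\Delta(x,y)\ge0$, we have $(\theta(y)-\theta(x))(\omega(y)-\omega(x))\ge0$, because $\theta$ is a nonincreasing function of $f$. This gives $-\Delta(y,x)\ge\Delta(x,y)\ge0$. By (4.1) and (4.2), $F$ is pseudomonotone.

To check the segment property, let $\{p_k\}$ and $\Sigma$ be as in Definition 2.2. By (4.1), $\Delta(p_k,z)>0$ for all $z\in\Sigma$. If a subsequence converges weakly to $x$ and its norms tend to a number greater than $\|x\|$, then $\Delta(p_k,x)<0$ eventually along it, which is impossible. So every weakly convergent subsequence converges strongly.

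Suppose that there are two distinct limits $x$ and $y$. By Lemma 3.1, both lie in $VI(\Sigma,F)$. Then (4.1) and (4.2) give $\theta(x)=\theta(y)=0$, and the two variational inequalities show that $f$ is constant on $[x,y]$. The norm is therefore affine on $[x,y]$, so $x$ and $y$ lie on one ray from the origin. By homogeneity, $f(x)=f(y)=0$.

We may assume that $\|x\|<\|y\|$. Along the subsequence tending to $y$, we have $\theta(p_k)\to0$. Hence, for large $k$,
$$0<\Delta(p_k,x)\le\theta(p_k)\big[\theta(p_k)-\omega(p_k)+\omega(x)\big]\le0,$$
a contradiction. Thus $F$ has the segment property on $H$.

On the other hand, if $u\ne0$ and $f(u)=0$, then on $[u,2u]$ the mapping $F$ equals the nonzero vector $\hat u-d$, which is orthogonal to $u$. For $S=[u,2u]$, we therefore have $\Omega=S$. Theorem 3.1 still gives strong convergence of the whole sequence, for every admissible $A$ for which $\Omega$ is nonempty and bounded.

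## 5 Conclusions

We have given a projection algorithm for bilevel variational inequalities whose two operators are pseudomonotone and upper hemicontinuous on $H$, with nonempty convex weakly compact values. When the solution set is nonempty and bounded, the algorithm converges strongly if the upper-level operator has the segment property on that set. This extends the class of problems solved in [1, Theorem 3.1].

In dimension at least three, the condition on the upper-level operator is exact. If, for a given admissible $F$, some first-order method converges strongly to a solution for all smooth convex lower levels with compact solution sets, then Algorithm 3.1 does so for all admissible lower levels for which $\Omega$ is nonempty and bounded. Whether a single-loop method can achieve the same remains open.
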